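# Robust Inventory Management: A Truncation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner (2018) found the optimal ordering rate, in closed form, for a continuous-time robust inventory model. The model has linear purchase, holding, and shortage costs, and uncertainty is applied per constraint. The demand rate is bounded both pointwise and on average. His proof guesses solutions to a continuous linear program and to its dual, and then matches their values. We give a simpler proof, under the same assumptions, that uses no duality and no guessed solution. Any plan can be replaced, at no extra cost, by one that orders at a fixed reference rate $r$ and then stops. It therefore suffices to consider ordering rates $0\le q\le r$. On that set the cost is linear in $q$ and can be minimized pointwise. The same two steps prove Wagner's two theorems on reoptimization from a nonzero inventory position.

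**Keywords:** inventory management • robust optimization • optimal control • closed-form solutions

## 1. Introduction

The main theorem of Wagner (2018, Theorem 1) concerns a firm that commits to an ordering rate on $[0,T]$. The firm knows only that the demand rate lies in $[a,b]$ and that its average lies in $[\mu_a,\mu_b]$. It pays $c$ per unit ordered. At each instant it also pays the worst-case holding or shortage cost, at unit rates $h$ and $s$. The theorem says that the firm should use the rates
$$a,\qquad b,\qquad \frac{sb+ha}{s+h},\qquad \frac{sa+hb}{s+h}$$
on explicit intervals, and should stop ordering at time $T-c/s$.

The difficulty is that an order affects every later cost, and each of those costs has a kink. We remove the kinks by comparing plans directly. The purchase cost depends only on the total quantity bought. Among all plans that buy at most a given total, one plan has the least holding or shortage cost *at every instant simultaneously*. That plan never passes a kink, so what remains is a linear problem over a box.

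### 1.1. Literature Review

The closest work is Wagner (2018), which contains the only earlier proof of this theorem that we know. The model and the optimal policies are his, and we retain his observation that the two worst-case costs balance at a weighted average of the extreme cumulative demands. His Section 3.1 also displays the two extreme demand rates when $\mu_a=\mu_b$, to interpret the theorem after proving it. We begin with these rates instead.

The balancing idea has discrete-time precedents. Bertsimas and Thiele (2006) reduce a robust inventory model to a nominal one with a modified demand, and our reference rate is the counterpart of that demand. Guillaume et al. (2012) give an explicit plan for uncapacitated min–max lot sizing with interval demands. Mamani et al. (2017, Lemma 2) prove the finite-dimensional predecessor of Wagner's main lemma.

Charging each unit with its effect over the remaining horizon, as our second step does, is also a standard device; see Levi et al. (2007) and Muharremoglu and Tsitsiklis (2008). Our contribution is the truncation step that makes this accounting sufficient here. No result from these papers is used in our proofs.

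### 1.2. Contributions

1. We prove Wagner's Theorem 1 in full by one pointwise comparison and one integration by parts. The stopping time is derived rather than guessed. The three regimes of $\mu_a+\mu_b-(a+b)$ and the case $c>sT$ need no separate arguments.
2. We prove his Theorems 2 and 3 by the same steps, treating initial stock and initial backlog together. As in the original, the latter theorem assumes that past demand is consistent with the uncertainty set.

### 1.3. Paper Outline

Section 2 identifies the extreme demands. Section 3 proves the main theorem and compares the two proofs. Section 4 treats the dynamic models, and Section 5 concludes.

## 2. Robust Uncertainty Set and Its Extreme Demands

Throughout, $T,s,h>0$, $c\ge0$, and $0\le a\le\mu_a\le\mu_b\le b$. We take $a<b$, as Wagner's formulas require. The uncertainty set is
$$\Omega=\left\{d\in\mathscr L^2[0,T]:\ a\le d\le b,\ \ \mu_aT\le\int_0^Td(t)\,dt\le\mu_bT\right\}.$$
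Define two times in $[0,T]$,
$$\theta_1=\frac{(b-\mu_a)T}{b-a},\qquad \theta_2=\frac{(\mu_b-a)T}{b-a},\tag{1}$$
and two demand rates,
$$\underline d(t)=\begin{cases}a,&t\le\theta_1,\\ b,&t>\theta_1,\end{cases}\qquad\quad \bar d(t)=\begin{cases}b,&t\le\theta_2,\\ a,&t>\theta_2.\end{cases}\tag{2}$$

**Lemma 1.** *The rates $\underline d$ and $\bar d$ belong to $\Omega$, and $\int_0^x\underline d\le\int_0^xd\le\int_0^x\bar d$ for all $d\in\Omega$ and $x\in[0,T]$.*

**Proof of Lemma 1.** By (1), $\int_0^T\underline d=\mu_aT$ and $\int_0^T\bar d=\mu_bT$, so both rates belong to $\Omega$. Each of the functions $x\mapsto\int_0^x(d-\underline d)$ and $x\mapsto\int_0^x(\bar d-d)$ starts at zero, is first nondecreasing and then nonincreasing, and ends at a nonnegative value. Hence both are nonnegative. □

## 3. Static Robust Inventory Management

Let $\Upsilon$ be a nonempty set of nonnegative demand rates with bounded total demand. Writing $Q(x)=\int_0^xq(t)\,dt$, the static model is
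$$\begin{aligned}
\min_{q,y\in\mathscr L^2[0,T],\ q\ge0}\quad&\int_0^T\big(cq(x)+y(x)\big)\,dx\\
\text{s.t.}\quad& y(x)\ge h\Big(Q(x)-\int_0^xd(t)\,dt\Big),&&\forall d\in\Upsilon,\ x\in[0,T],\\
& y(x)\ge s\Big(\int_0^xd(t)\,dt-Q(x)\Big),&&\forall d\in\Upsilon,\ x\in[0,T].
\end{aligned}\tag{3}$$
Set
$$\underline D(x)=\inf_{d\in\Upsilon}\int_0^xd(t)\,dt,\qquad \bar D(x)=\sup_{d\in\Upsilon}\int_0^xd(t)\,dt,\qquad R=\frac{s\bar D+h\underline D}{s+h}.\tag{4}$$
The least feasible $y(x)$ is $g_x(Q(x))$, where
$$g_x(z)=\max\{s(\bar D(x)-z),\,h(z-\underline D(x))\}=\begin{cases}s(\bar D(x)-z),&z\le R(x),\\ h(z-\underline D(x)),&z\ge R(x).\end{cases}\tag{5}$$
Thus (3) asks us to minimize
$$J(q)=cQ(T)+\int_0^Tg_x(Q(x))\,dx$$
over $q\ge0$. By (5), moving $z$ toward $R(x)$ from either side decreases $g_x(z)$.

**Lemma 2.** *Suppose that $R(x)=\int_0^xr(t)\,dt$ for a nonnegative $r\in\mathscr L^2[0,T]$. Then an optimal ordering rate for (3) is*
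$$q^*(x)=\begin{cases}r(x),&c\le s(T-x),\\0,&c>s(T-x).\end{cases}$$

**Proof of Lemma 2.** *Step 1: It suffices to consider $0\le q\le r$.* Given any $q\ge0$, let $\tilde q$ order at rate $r$ until it has bought $Q(T)$ units or the horizon ends, and nothing afterward. Then $0\le\tilde q\le r$, and the cumulative order is
$$\tilde Q(x)=\min\{R(x),\,Q(T)\}.$$
The new plan buys no more in total. At each $x$, either $\tilde Q(x)=R(x)$, or $Q(x)\le Q(T)=\tilde Q(x)<R(x)$. In both cases $g_x(\tilde Q(x))\le g_x(Q(x))$. Hence $J(\tilde q)\le J(q)$.

*Step 2: Minimize pointwise.* If $0\le q\le r$, then $Q\le R$, so only the first branch of (5) occurs. Since $\int_0^TQ(x)\,dx=\int_0^T(T-x)q(x)\,dx$, we obtain
$$J(q)=s\int_0^T\bar D(x)\,dx+\int_0^T\big(c-s(T-x)\big)\,q(x)\,dx.\tag{6}$$
The first term is constant. At every $x$, the value $q^*(x)$ minimizes the second integrand over $0\le q(x)\le r(x)$. □

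The main theorem now follows by reading off $r$.

**Theorem 1** (Wagner 2018, Theorem 1)**.** *Let $\Upsilon=\Omega$. If $c>sT$, it is optimal to order nothing. If $c\le sT$, it is optimal to order nothing on $(T-c/s,T]$ and to order on $[0,T-c/s]$ at the rate*
$$r(x)=\begin{cases}(sb+ha)/(s+h),&x\le\min\{\theta_1,\theta_2\},\\ b,&\theta_1<x\le\theta_2,\\ a,&\theta_2<x\le\theta_1,\\ (sa+hb)/(s+h),&x>\max\{\theta_1,\theta_2\}.\end{cases}\tag{7}$$
*The middle interval in (7) has rate $b$ if $\mu_a+\mu_b>a+b$, has rate $a$ if $\mu_a+\mu_b<a+b$, and is empty if $\mu_a+\mu_b=a+b$.*

**Proof of Theorem 1.** By Lemma 1, $R$ is the integral of $(s\bar d+h\underline d)/(s+h)$, which is the function (7). Apply Lemma 2. The last assertion holds because $\theta_2-\theta_1=(\mu_a+\mu_b-a-b)T/(b-a)$. □

### 3.1. Discussion of Theorem 1

The original proof evaluates a proposed primal solution, forms the dual of a continuous linear program, proposes and evaluates a dual solution, and invokes weak duality. It then differentiates the cumulative order regime by regime. Here Step 1 makes the dual problem unnecessary, and no optimal value has to be computed. Averaging the two rates in (2) replaces the case analysis.

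The proof also explains the form of the answer. The four rates correspond to the four possible values of the pair $(\bar d,\underline d)$. The stopping time is the zero of the coefficient in (6), which compares the price of a unit with the shortage cost that it saves.

Step 1 uses monotonicity alone. It remains valid if $cQ(T)$ is replaced by any nondecreasing function of $Q(T)$, including a concave one, for which the problem need not be convex. In this sense it differs from a duality argument.

The following two remarks are not needed for the theorem.

**Remark 1 (Uniqueness).** Both branches of (5) are strictly monotone, and $Q$ and $\tilde Q$ are continuous. Step 1 therefore strictly lowers the cost unless $Q=\tilde Q$, so every optimal rate satisfies $q\le r$ almost everywhere. The coefficient in (6) vanishes at no more than one point. Hence $q^*$ is the only optimum, up to null sets.

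**Remark 2 (Discounting).** Suppose that the integrand in (3) is multiplied by $e^{-\delta x}$, with $\delta>0$. Integration by parts gives the cost
$$ce^{-\delta T}Q(T)+\int_0^Te^{-\delta x}\big(g_x(Q(x))+c\delta Q(x)\big)\,dx.$$
If $c\delta\ge s$, then $g_x(z)+c\delta z$ is nondecreasing in $z$, and ordering nothing is the only optimum. If $c\delta<s$, this function still decreases as $z$ moves toward $R(x)$. Step 1 is then unchanged, and the coefficient in (6) becomes $ce^{-\delta x}-s\int_x^Te^{-\delta t}\,dt$.

In either case it is optimal to order at rate $r(x)$ when $c\le s(1-e^{-\delta(T-x)})/\delta$, and to order nothing otherwise. Thus discounting can change the stopping time, contrary to Remark 1 of Wagner (2018). His theorems are undiscounted and are not affected.

## 4. Dynamic Robust Inventory Management

At a review epoch $\tau\in[0,T)$, the firm observes its inventory position $I\in\mathbb R$ and reoptimizes over $[\tau,T]$. Let $\Upsilon$ now be an uncertainty set on that interval. Define $R$ and $g_x$ by (4) and (5), with the integrals starting at $\tau$.

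Wagner's dynamic models permit impulse orders. We therefore let a plan be any nonnegative nondecreasing cumulative order $Q$ on $[\tau,T]$, where $Q(\tau)$ is the quantity ordered immediately. Eliminating $y$ as before, the cost to be minimized is
$$cQ(T)+\int_\tau^Tg_x\big(I+Q(x)\big)\,dx.\tag{8}$$

### 4.1. Structural Result

Write $z^+=\max\{z,0\}$. The initial inventory only changes the reference curve from $R$ to $(R-I)^+$.

**Lemma 3.** *Suppose that $R(x)=\int_\tau^xr(t)\,dt$ for a nonnegative $r\in\mathscr L^2[\tau,T]$. Then (8) is minimized by placing the following orders and no others:*

1. *an impulse of size $(-I)^+$ at time $\tau$, provided that $c\le s(T-\tau)$;*
2. *orders at rate $r(x)$ at the times $x$ for which $R(x)\ge I$ and $c\le s(T-x)$.*

**Proof of Lemma 3.** Put $N=(R-I)^+$ and $n=r\,\mathbf 1_{\{R\ge I\}}$. Since $R$ is continuous and nondecreasing with $R(\tau)=0$,
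$$N(x)=(-I)^++\int_\tau^xn(t)\,dt.$$
By (5), the function $z\mapsto g_x(I+z)$ equals $g_x(I)-sz$ on $[0,N(x)]$ and increases on $[N(x),\infty)$. As in Step 1, replacing $Q$ by $\min\{N,Q(T)\}$ therefore does not increase (8).

The new plan follows $N$ and then stops, possibly partway through the initial impulse. It consists of an impulse $p\in[0,(-I)^+]$ at $\tau$ and a rate $0\le q\le n$. Every plan of this form has cumulative orders between $0$ and $N$, so its cost is
$$\int_\tau^Tg_x(I)\,dx+\big(c-s(T-\tau)\big)p+\int_\tau^T\big(c-s(T-x)\big)q(x)\,dx.$$
Minimizing over $p$, and pointwise over $q$, gives the stated plan. □

### 4.2. Sample-Path-Independent and Sample-Path-Dependent Uncertainty Sets

Both of Wagner's dynamic uncertainty sets have the form
$$\Upsilon_{L,U}=\left\{d\in\mathscr L^2[\tau,T]:\ a\le d\le b,\ \ L\le\int_\tau^Td(t)\,dt\le U\right\},$$
so one statement covers both.

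**Theorem 2.** *Let $\Upsilon=\Upsilon_{L,U}$ be nonempty. Define $r$ on $[\tau,T]$ by (7), with*
$$\theta_1=\frac{bT-a\tau-L}{b-a},\qquad\theta_2=\frac{U+b\tau-aT}{b-a}.\tag{9}$$
*Let $\chi$ be the first $x\in[\tau,T]$ with $\int_\tau^xr(t)\,dt\ge I$, or $+\infty$ if there is none.*

1. *If $c>s(T-\tau)$, it is optimal to order nothing.*
2. *If $c\le s(T-\tau)$, it is optimal to order an impulse $(-I)^+$ at $\tau$, to order at rate $r(x)$ when $\chi\le x\le T-c/s$, and to order nothing else.*

**Proof of Theorem 2.** If $L<a(T-\tau)$, raise $L$ to $a(T-\tau)$. This leaves $\Upsilon$ unchanged and moves $\theta_1$ from beyond $T$ to $T$, which does not alter (7) on $[\tau,T]$. Likewise, we may lower $U$ to $b(T-\tau)$ if it is larger. Since $\Upsilon$ is nonempty, we then have $a(T-\tau)\le L\le U\le b(T-\tau)$.

Lemma 1, translated to $[\tau,T]$ with mean bounds $L/(T-\tau)$ and $U/(T-\tau)$, gives the extreme demands (2) with switching times (9). Hence $R(x)=\int_\tau^xr(t)\,dt$, and Lemma 3 applies. □

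*The sample-path-independent set.* Take $L=\mu_a(T-\tau)$ and $U=\mu_b(T-\tau)$. Then
$$\theta_1=\frac{(b-\mu_a)T+(\mu_a-a)\tau}{b-a},\qquad\theta_2=\frac{(\mu_b-a)T+(b-\mu_b)\tau}{b-a},$$
and $\theta_2-\theta_1$ has the sign of $\mu_a+\mu_b-(a+b)$. This is Wagner's Theorem 2.

*The sample-path-dependent set.* Suppose that the observed demand on $[0,\tau]$ has total $\hat D$ and is consistent, meaning that it extends to a member of $\Omega$. Take $L=\mu_aT-\hat D$ and $U=\mu_bT-\hat D$. Consistency makes $\Upsilon_{L,U}$ nonempty, and
$$\theta_1=\frac{(b-\mu_a)T+\hat D-a\tau}{b-a},\qquad\theta_2=\frac{(\mu_b-a)T+b\tau-\hat D}{b-a}.$$
Here $\theta_2-\theta_1=2(\Psi-\hat D)/(b-a)$, where $\Psi=\big((\mu_a+\mu_b)T-(a+b)(T-\tau)\big)/2$. The three regimes are therefore $\hat D<\Psi$, $\hat D=\Psi$, and $\hat D>\Psi$. This is Wagner's Theorem 3.

## 5. Conclusion

Wagner's three ordering theorems follow from two facts. Every plan is dominated by a truncation of one reference plan, and the cost is affine below that plan. The uncertainty set enters only through the reference plan, while the purchase cost determines only when to stop following it.
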